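# Optimal Ensemble Filters under the Energy Score: Sharp Rates and Signalling by Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble filter trained on the energy score uses its $N$ members twice: as the distribution that is scored, and as its only memory, which the forecast corrupts with independent noise. We determine the order of the smallest excess score over all analysis maps, uniformly in the time horizon. For dissipative systems in dimension $d\ge2$, including the noisy Lorenz '63 and Lorenz '96 models, it is $N^{-1-1/d}$, and the optimum is asymptotically equal to that of the best $N$-point approximations of the true filter. For the scalar Kalman model it is $(\log N)^3/N^2$. For the doubling-angle model it is $1/N$, although $N$ points can represent each posterior with error $O(N^{-2})$. The fast rates are attained by writing a code into the positions of a few outlying members. In the dissipative case outliers are unavoidable: once a vanishing fraction of the outermost members is removed from an optimal filter, the rest support only the Monte Carlo exponent.

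**Keywords:** data assimilation, ensemble filter, energy score, support points, signalling

## 1 Introduction

The proper scoring ensemble filter of Bach et al. (2026) learns its analysis step by minimizing a time-averaged energy score. In the mean-field limit, under realizability, the minimizers reproduce the Bayesian filter. With $N$ members, the best ensemble at a single time consists of the *support points* of the posterior (Mak and Joseph, 2018). Bach et al. use this fact to motivate their normalization of the score, and leave the finite-ensemble minimizers unanalyzed.

The ensemble must also carry the past observations to the next analysis, and it arrives there only after every member has been perturbed independently. We therefore ask: *can a recursive filter score as well as the support points at all times, and what must it do to achieve this?* We show that the answer depends on how much room the state space leaves for sending messages through the forecast noise.

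### 1.1 Literature Review

**Scores of finite ensembles.** Colasanto et al. (2026) prove sharp rates for support points of a fixed, compactly supported, Ahlfors regular measure. In full dimension the squared error has order $N^{-1-1/d}$. Roberts (2026) shows that post-processing networks can exploit a *fair* score by making the members dependent. Neither work involves a recursion, and our mechanism operates for the ordinary, proper score.

**Rates for ensemble filters.** Particle filters attain the Monte Carlo rate uniformly in time under mixing (Del Moral and Guionnet, 2001). Jorgensen et al. (2026) prove Monte Carlo rates of propagation of chaos for transport filters. Sequential quasi-Monte Carlo is faster (Gerber and Chopin, 2015; Li et al., 2020), but it replaces the independent forecast noise by a designed point set. We keep the independent noise, and our lower bounds cover every analysis map. To our knowledge the optimal rates in this class have not been determined before.

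**Signalling.** The use of a control as a message goes back to Witsenhausen (1968), and Grover et al. (2010) bound its benefit by information inequalities. Our forecast step is a noisy permutation channel (Makur, 2020; Tang and Polyanskiy, 2023), and one lower bound uses a theorem of Han and Niles-Weed (2024) about such channels. Our auxiliary forgetting lemma uses the method of Kleptsyna and Veretennikov (2008) and Douc et al. (2009).

### 1.2 Notation

We write $B_R$ for the closed Euclidean ball about the origin, $\nu(g)=\int g\,d\nu$, and $\|\nu\|_{\rm TV}$ for the total mass of $|\nu|$. Entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on the model. In particular they do not depend on the time, the horizon or the analysis map. Throughout, $N$ exceeds a threshold that depends only on the model.

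### 1.3 Contributions and Overview

1. **Sharp rates.** Theorem 6 gives the following excess scores for every horizon $J\ge2$.

| Model | Support points of the true filter | Best ensemble filter |
|---|---|---|
| Dissipative, $d\ge2$ | $\asymp N^{-1-1/d}$ | the same, with ratio tending to $1$ |
| Scalar Kalman | $O(\sqrt{\log N}/N^2)$ | $\asymp(\log N)^3/N^2$ |
| Doubling-angle | $O(N^{-2})$ | $\asymp1/N$ |

2. **Necessity of outliers.** Theorem 7 shows that, in the dissipative model, any improvement on the Monte Carlo exponent is carried by a vanishing fraction of outlying members.

Section 2 fixes the setting, Section 3 proves the results, and Section 4 discusses their scope. Appendix A contains three auxiliary lemmas.

### 1.4 An Illustrative Kalman Example

Suppose that the members sit at the quantiles of a Gaussian posterior. After the forecast noise is added, they reveal its mean only to precision $N^{-1/2}$, so the next analysis has excess score of order $1/N$.

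However, moving $k$ members a distance $T$ costs only about $Tk^2/N^2$. With $k\asymp T\asymp\log N$, these members can spell out the mean to precision $N^{-2}$, at total cost $(\log N)^3/N^2$. We prove that no scheme is cheaper in order. On a circle there is nowhere to put the message.

## 2 Background

We introduce the models in Subsection 2.1, the filters in Subsection 2.2, and the objective in Subsection 2.3.

### 2.1 The Filtering Problem

The state $v_j\in\mathbb R^d$ and the observation $y_j\in\mathbb R^{d_y}$ satisfy
$$v_{j+1}=\Psi(v_j)+\xi_j,\qquad y_{j+1}=h(v_{j+1})+\eta_{j+1},\qquad v_0\sim\pi_0 .$$
The noises are independent centered Gaussians with fixed positive definite covariances. Put $Y_j=(y_1,\dots,y_j)$ and $\pi_j=\mathrm{Law}(v_j\mid Y_j)$. We denote the prediction operator by $\mathsf P$, its transition density by $\kappa(u,v)$, and the likelihood by $\ell(y,v)$. We study three settings.

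**Dissipative model.** Here $d\ge2$, and $\Psi$ is a smooth bijection satisfying
$$\alpha_0|v|-C\le|\Psi(v)|\le\alpha|v|+C,\qquad 0<\alpha_0\le\alpha<1. \tag{2.1}$$
Its derivatives of orders $1,\dots,d$ are bounded by $Ce^{C|v|}$. The map $h$ is continuous, nonconstant and of polynomial growth. The law $\pi_0$ is invariant, and by (2.1) it has sub-Gaussian tails.

The exact flows of Lorenz '63 and Lorenz '96 qualify, with partial identity, square or arctan observations. Indeed, after a shift of origin, their quadratic terms conserve $|u|^2$ and their linear parts are strictly dissipative. Hence $-C|u|-C\le\frac{d}{dt}|u|\le-c|u|+C$, which gives bijectivity and (2.1). Gronwall's inequality for the variational equations gives the derivative bounds.

**Kalman model.** Here $d=d_y=1$, $\Psi(v)=av$ with $0<|a|<1$, and $h(v)=v$. We take $\pi_0=\mathsf N(0,p)$, where $p$ is the steady-state analysis variance. Then $\pi_j=\mathsf N(m_j,p)$ and $m_{j+1}=bm_j+\gamma y_{j+1}$, with $0<|b|<1$.

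**Doubling-angle model.** States and members lie in $[0,1)$. The forecast is $2v+\xi \bmod 1$, the observation map is $h(v)=\cos2\pi v$, and $\pi_0$ is uniform. The score uses Euclidean distance on $[0,1)$, as in the training objective of Bach et al. (2026).

### 2.2 Ensemble Filters

The members $x_0^{(1)},\dots,x_0^{(N)}$ are i.i.d. from $\pi_0$, and they evolve by
$$
\hat x^{(n)}_{j+1}=\Psi(x_j^{(n)})+\xi_j^{(n)},\qquad
\hat y^{(n)}_{j+1}=h(\hat x^{(n)}_{j+1})+\eta^{(n)}_{j+1},\qquad
x^{(n)}_{j+1}=\mathfrak B\big(\hat x^{(n)}_{j+1},\hat y^{(n)}_{j+1};y_{j+1},\rho^N_{j+1}\big).
$$
Here $\rho^N_{j+1}$ is the empirical measure of the pairs $(\hat x^{(n)}_{j+1},\hat y^{(n)}_{j+1})$. The member noises are independent copies of the model noises. They and the initial members are independent of the truth. We write $q_j$ for the empirical measure of the analysis members.

The analysis map $\mathfrak B$ is an arbitrary Borel map, which may depend on $N$ but not on $j$. Any rule that assigns $N$ points to $(y_{j+1},\rho^N_{j+1})$ can be implemented in this form. The forecast members are almost surely distinct, so we may send the member of lexicographic rank $n$ to the $n$th point.

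### 2.3 The Energy Score

For a signed measure $\nu$ with total mass zero and finite first moment, put
$$\|\nu\|_E^2=-\tfrac12\iint|u-v|\,\nu(du)\nu(dv)=c_d\int|\hat\nu(\omega)|^2|\omega|^{-d-1}d\omega$$
(Székely and Rizzo, 2013). For $d=1$ this equals $\int\nu((-\infty,t])^2dt$. Keeping only the cross term between $\nu_+$ and $\nu_-$ gives
$$\|\nu\|_E^2\le\|\nu\|_{\rm TV}\int|v|\,d|\nu| . \tag{2.2}$$
In particular, moving mass $\varepsilon$ within $B_T$ changes a measure by squared norm at most $4T\varepsilon^2$. The Cauchy–Schwarz inequality in Fourier space gives
$$|\nu(g)|\le C\|g\|_{\dot H^{(d+1)/2}}\|\nu\|_E,\qquad g\in H^d(\mathbb R^d). \tag{2.3}$$
The seminorm is at most $C\|g\|_{H^d}$, and replacing $g$ by $g(\cdot/T)$ multiplies it by $T^{-1/2}$.

The energy score is $\mathsf S(q,v)=\int|x-v|\,q(dx)-\frac12\iint|x-x'|\,q(dx)q(dx')$. Since $q_j$ and $v_j$ are independent given $Y_j$,
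$$r_j:=\mathbb E\,\mathsf S(q_j,v_j)-\mathbb E\,\mathsf S(\pi_j,v_j)=\mathbb E\|q_j-\pi_j\|_E^2 .$$
Let $e_N(\pi)$ be the infimum of $\|q-\pi\|_E^2$ over equally weighted $N$-point measures $q$. We compare
$$\mathcal R_{J,N}=\inf_{\mathfrak B}\frac1J\sum_{j=1}^Jr_j\qquad\text{and}\qquad\mathcal O_{J,N}=\frac1J\sum_{j=1}^J\mathbb E\,e_N(\pi_j).$$
The first is the infimum of the population objective $\mathcal L_{J,\infty,N}$ of Bach et al. (2026), minus its Bayesian value. The second is the excess score of the support points. Clearly $\mathcal R_{J,N}\ge\mathcal O_{J,N}$.

## 3 The Optimal Finite-Ensemble Score

Subsection 3.1 constructs filters for the three models. Subsection 3.2 shows that accuracy at one time limits the information available at the next. Subsection 3.3 combines the bounds.

### 3.1 Upper Bounds

**Proposition 1.** *In the dissipative model there is an analysis map such that, for all $j\ge1$,*
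$$r_j\le\big(1+C(\log N)^{-1/2}\big)\,\mathbb E\,e_N(\pi_j).$$

**Proof.** The filter stores a window of rounded observations in the positions of a few members, which we call messengers.

**Step 1: A finite memory suffices.** Put $\lambda=\log N$ and $L=\lceil C_0\log N\rceil$, with $C_0$ large. Partition $[-N,N)^{d_y}$ into cubes of side $N^{-10}$. The *letter* of an observation is its cube, or an overflow symbol if it lies in none. Let $W_j$ be the word formed by the last $\min(j,L)$ letters.

There are at most $2^k$ words, with $k\le C\log^2N$. Label them by distinct strings in $\{0,1\}^k$, giving the empty word the zero string.

By stationarity, $\tilde\pi_j=\mathrm{Law}(v_j\mathbf 1_{|v_j|\le\lambda}\mid W_j)$ equals $\Pi(W_j)$ for a map $\Pi$ that does not depend on $j$. Lemma A.2 gives
$$\mathbb E\|\tilde\pi_j-\pi_j\|_E^2\le CN^{-4}. \tag{3.1}$$
For each nonempty word $w$, choose an $N$-point measure $s(w)$ with $\|s(w)-\Pi(w)\|_E\le e_N(\Pi(w))^{1/2}+N^{-2}$. Put $s_j=s(W_j)$. Since $e_N^{1/2}$ is 1-Lipschitz for $\|\cdot\|_E$,
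$$\big(\mathbb E\|s_j-\tilde\pi_j\|_E^2\big)^{1/2}\le\big(\mathbb E\,e_N(\pi_j)\big)^{1/2}+CN^{-2}. \tag{3.2}$$
By Lemma A.1, $\mathbb E\,e_N(\pi_j)\asymp N^{-1-1/d}$, and $\|s(w)-\Pi(w)\|_E^2\le C\lambda N^{-1-1/d}$ for every $w$.

**Step 2: Finding a nearly empty region.** Put $M=L^2$ and $T=5\lambda Mk\le C\log^5N$. For $0\le m<M$ and $1\le i\le k$, define
$$z_{m,i}=\big(T+5\lambda(mk+i),0,\dots,0\big),\qquad A_m=\{x:\min_i|\Psi(x)-z_{m,i}|\le2\lambda\}.$$
The sets $A_m$ are disjoint. By (2.1) they lie in an annulus $\{T/2\le|x|\le C_1T\}$, whereas $\Pi(w)$ is supported in $B_{T/4}$. Apply (2.3) to a rescaled nonnegative cutoff that equals one on the annulus and vanishes on $B_{T/4}$. This gives
$$\sum_m s(w)(A_m)\le CT^{-1/2}\|s(w)-\Pi(w)\|_E .$$
A cutoff between $B_{T/4}$ and $B_{T/2}$ shows in the same way that $s(w)(B_{T/2})\ge1/2$.

Square the display, take expectations at $w=W_j$, and sum over $j\le L$. Some index $m$ then satisfies
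$$T\,\mathbb E\,s_j(A_m)^2\le CL^{-1}N^{-1-1/d} \tag{3.3}$$
for all $j\le L$. By stationarity (3.3) holds for all $j$. Fix this $m$.

**Step 3: Writing and reading.** Modify $s(w)$ as follows. First move every member in $A_m$ to the origin. Then, for each $i$ at which the label of $w$ has a one, move a separate member from $B_{T/2}$ to $\Psi^{-1}(z_{m,i})$. Call the result $q(w)$. By (2.2),
$$\|q(w)-s(w)\|_E^2\le CT\big(s(w)(A_m)+k/N\big)^2. \tag{3.4}$$

The analysis map reads bit $i$ as one exactly when some forecast member lies within $\lambda$ of $z_{m,i}$. It interprets the string as a word, taking the empty word if the string is not a label. It appends the letter of the new observation, keeps at most the last $L$ letters, and outputs $q(w)$ for the resulting word $w$.

**Step 4: The error.** If all the forecast noises at a step have norm at most $\lambda$, the label that was written is read correctly. At the first step, the empty word is read if in addition the initial members lie in $B_\lambda$.

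Letters older than $L$ steps are discarded. Hence $q_j=q(W_j)$ unless one of the last $L$ steps, or the initialization, violates these conditions. That event is independent of the truth and has probability at most $CLNe^{-c\lambda^2}$.

In all cases, (2.2), (3.4) and Step 1 give $\|q_j-\pi_j\|_E^2\le CT+C\pi_j(|\cdot|)$. The exceptional event therefore contributes at most $N^{-4}$ to $r_j$. Combining (3.1)–(3.4),
$$r_j^{1/2}\le\big(\mathbb E\,e_N(\pi_j)\big)^{1/2}+CL^{-1/2}N^{-(1+1/d)/2}+C(\log N)^{9/2}N^{-1}.$$
Since $d\ge2$, the lower bound in Lemma A.1 completes the proof. ∎

**Proposition 2.** *There are analysis maps with $\sup_jr_j\le C(\log N)^3/N^2$ in the Kalman model, and with $\sup_jr_j\le C/N$ in the doubling-angle model.*

**Proof.**

**Step 1: The Kalman model.** Put $\lambda=\log N$, $k=\lceil24\log N\rceil$ and $\mathbb G=N^{-2}\mathbb Z\cap[-\lambda,\lambda]$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}\le N^{-3}$ of $\{0,1\}^k$. The greedy Gilbert–Varshamov construction therefore labels $\mathbb G$ by strings at mutual distance greater than $k/4$, with $0$ labelled by the zero string.

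Choose a constant $\varrho$ with $2\,\mathbb P(|\xi|>\varrho)^{1/20}\le e^{-1}$, and put $z_i=4\lambda+3\varrho i$ for $i\le k$. Let $\zeta_n$ be the quantile of $\mathsf N(0,p)$ at level $(n-\frac12)/N$. To write $\tilde m\in\mathbb G$, start from the members $\tilde m+\zeta_n$. For each position $i$ holding a one in the label of $\tilde m$, move a separate member to $z_i/a$.

The analysis map reads bit $i$ as one when some forecast member is within $\varrho$ of $z_i$. It takes the grid point $\hat m_j$ with the nearest label. It then writes $\tilde m_{j+1}$, the grid point nearest to $b\hat m_j+\gamma y_{j+1}$. We set $\tilde m_0=0$.

With probability at least $1-CNe^{-c\lambda^2}$, no ordinary forecast member exceeds $3\lambda$. A messenger whose noise exceeds $\varrho$ in absolute value corrupts at most two bits. The probability that at least $k/20$ messengers do so is at most $2^k\mathbb P(|\xi|>\varrho)^{k/20}\le e^{-k}$. Otherwise fewer than $k/8$ bits are wrong. Thus $\mathbb P(\hat m_j\ne\tilde m_j)\le CN^{-24}$.

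The variables $m_j$ are centered Gaussians with bounded variance, so
$$\|\tilde m_{j+1}-m_{j+1}\|_{L^2}\le|b|\,\|\tilde m_j-m_j\|_{L^2}+CN^{-2}.$$
Hence $\mathbb E\|\mathsf N(\tilde m_j,p)-\pi_j\|_E^2\le CN^{-4}$. The quantile ensemble of a continuous distribution function $F$ has distribution function $F_N$ satisfying
$$|F_N-F|\le\min\{1/(2N),F,1-F\}. \tag{3.5}$$
For $\mathsf N(0,p)$ its squared error is therefore at most $C\sqrt{\log N}/N^2$. By (2.2), the messengers add at most $C\lambda k^2/N^2$. This proves the first bound.

**Step 2: The doubling-angle model.** Use the bootstrap particle filter. It belongs to our class, because the residuals $\hat y^{(n)}-h(\hat x^{(n)})$ supply independent randomness for multinomial resampling. We recall the argument of Del Moral and Guionnet (2001).

Condition on $Y_j$, and fix $f$ with $0\le f\le1$. Put
$$G_i(v)=p(y_i,\dots,y_j\mid v_i=v),\qquad f_i(v)=\mathbb E[f(v_j)\mid v_i=v,Y_j],\qquad T_i(\mu)=\frac{\mu(G_if_i)}{\mu(G_i)}.$$
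We have $\varepsilon\le\kappa\le1/\varepsilon$ for some $\varepsilon>0$, so $\sup G_i/\inf G_i\le Ce^{C|y_i|}$. The transitions of the conditioned chain satisfy a Doeblin condition with constant $\varepsilon^2$. Hence $\operatorname{osc}f_i\le(1-\varepsilon^2)^{j-i}$.

Given the earlier forecasts, the forecast empirical measure $\hat q_i$ is an i.i.d. sample from a law $\mu_i$. These laws satisfy $T_1(\mu_1)=\pi_j(f)$ and $T_{i+1}(\mu_{i+1})=T_i(\hat q_i)$. Therefore
$$T_j(\hat q_j)-\pi_j(f)=\sum_{i\le j}\frac{\hat q_i\big(G_i(f_i-T_i(\mu_i))\big)}{\hat q_i(G_i)}.$$
Each numerator is an average of conditionally centered i.i.d. variables. The sum thus has conditional $L^2$ norm at most $CN^{-1/2}\sum_i(1-\varepsilon^2)^{j-i}e^{C|y_i|}$. The last resampling adds at most $N^{-1/2}$.

Average over $Y_j$, take $f=\mathbf 1_{[0,t]}$, and integrate over $t\in[0,1]$. ∎

### 3.2 Lower Bounds

An accurate analysis at time $j+1$ must recover information about $y_j$, which it can obtain only through the ensemble. The next lemma makes this quantitative.

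**Lemma 3 (Reduction to information).** *In each model and for each $j\ge1$, one can change the law of $Y_{j+1}$, leaving the algorithm's noise unchanged, to obtain a law $\mathbb P'\le C\,\mathbb P$ with the following properties.*

1. *One coordinate of $y_j$, after an affine rescaling from a fixed finite list, is a uniform variable $U$ on $[0,1]$. It is independent of the collection $G$ of all other coordinates of $Y_{j+1}$.*
2. *As a function of $(U,G)$, the measure $\pi_j$ is $C$-Lipschitz in $U$ for total variation, and $\pi_j(B_1)\ge c$.*
3. *If $Z$ is a function of $Y_{j+1}$ and the algorithm's noise, and $\hat q$ is a probability measure determined by $(Z,G)$, then*
$$\mathbb E\|\hat q-\pi_{j+1}\|_E^2\ge c\exp\{-2I'(U;Z\mid G)\},$$
*where $I'$ is mutual information under $\mathbb P'$.*

**Proof.** Write $\mathsf F(\mu,y)\propto\ell(y,\cdot)\mathsf P\mu$ for the filter update.

**Step 1: The previous observation matters.** We claim that $y\mapsto\mathsf P\mathsf F(\mu,y)$ is nonconstant for every $\mu$.

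In the two Euclidean models, $\mathsf F(\mu,\cdot)$ is nonconstant because $h$ is nonconstant and $\mathsf P\mu$ has positive density. The operator $\mathsf P$ is injective because $\Psi$ and Gaussian convolution are injective.

In the doubling-angle model, $\mathsf P\mathsf F(\mu,y)(\cos2\pi\cdot)$ is a fixed positive multiple of $\mathsf F(\mu,y)(\cos4\pi\cdot)$. The latter is less than one and tends to one as $y\to\infty$. This proves the claim.

Reweighting by a positive likelihood is injective. Thus for each $\mu$ there is $g\in C_c^\infty(\mathbb R^d)$ such that
$$\varphi(\mu,y,y')=\mathsf F(\mathsf F(\mu,y),y')(g)$$
has a nonzero partial derivative in some coordinate of $y$, at some point $(y,y')$.

**Step 2: Uniformity in time.** Choose $C$ so that the weakly compact set $\mathcal K=\{\mu:\mu(|\cdot|^2)\le C\}$ contains $\pi_{j-1}$ with probability at least $1/2$, for every $j$. On the circle, take all probability measures.

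The function $\varphi$ is a ratio of two integrals against $\mu$. The integrands and their $y$-derivatives are bounded and continuous. The denominator is positive, and is the conditional density of $(y_j,y_{j+1})$ when $\pi_{j-1}=\mu$. Hence $\nabla_y\varphi$ is jointly continuous.

It follows that $\mathcal K$ is covered by finitely many relatively open sets $O$. Each comes with a function $g$, a coordinate $i$ and compact cubes $Q,Q'$ such that $|\partial_{y_i}\varphi|\ge c$ on $O\times Q\times Q'$. For a given $j$, one of these sets has $\mathbb P(\pi_{j-1}\in O)\ge c$.

Define $\mathbb P'$ by conditioning $Y_{j-1}$ on this event and drawing $(y_j,y_{j+1})$ independently and uniformly from $Q\times Q'$. The true conditional density is bounded below on $\mathcal K\times Q\times Q'$, so $\mathbb P'\le C\mathbb P$.

Let $U$ be the rescaled $i$th coordinate of $y_j$. Property 1 is immediate. Property 2 follows because $\ell$ and $\nabla_y\ell$ are bounded, while $\int_{B_1}\ell(y,\cdot)\,d\mathsf P\mu$ is bounded below on $\mathcal K\times Q$.

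**Step 3: Decoding.** Given $G$, choose $\hat U\in[0,1]$ whose value of $\varphi$ is nearest to $\hat q(g)$. The derivative bound and (2.3) give $|\hat U-U|\le C\|\hat q-\pi_{j+1}\|_E$. Since the Gaussian maximizes differential entropy at a given variance,
$$I'(U;Z\mid G)\ge-\tfrac12\log\big(2\pi e\,\mathbb E'|\hat U-U|^2\big).$$
Together with $\mathbb P'\le C\mathbb P$, this proves property 3. ∎

We bound the information as follows. Let $x$ be the analysis ensemble at time $j$, and suppose that $Z$ has law $\mathbb M_x$ given $(U,G,x)$. For any discrete function $A$ of $(U,G,x)$ and any family of laws $\mathbb Q_{A,G}$,
$$I'(U;Z\mid G)\le H(A)+I'(U,x;Z\mid A,G)\le H(A)+\mathbb E'\,\mathrm{KL}(\mathbb M_x\|\mathbb Q_{A,G}), \tag{3.6}$$
with entropy taken under $\mathbb P'$. Perturbed observations are generated from their forecast members by independent noise. Adjoining them to $Z$ does not change the information, so we omit them.

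**Proposition 4.** *In the Kalman model, every analysis map satisfies, for all $j\ge1$,*
$$r_{j+1}\ge cN^{-1}\exp\{-C(N^2r_j)^{1/3}\}.$$

**Proof.**

**Step 1: The price of a displacement.** Sort the members at time $j$ and subtract $m_j$, obtaining $x^\circ_1\le\dots\le x^\circ_N$. Let $F$ be the distribution function of $\mathsf N(0,p)$. As before, $F(\zeta_n)=(n-\frac12)/N$.

On the cone of sorted vectors, the derivative of $\|q_j-\pi_j\|_E^2$ in $x_n^\circ$ is $\frac2N(F(x^\circ_n)-F(\zeta_n))$. Hence
$$\|q_j-\pi_j\|_E^2\ge\frac2N\sum_n\int_{\zeta_n}^{x_n^\circ}\big(F(t)-F(\zeta_n)\big)\,dt .$$
The function $\log(F/(1-F))$ has derivative at least $c$. It follows that
$$|F(\zeta+t)-F(\zeta)|\ge cF(\zeta)(1-F(\zeta))\min(|t|,1).$$
Writing $\bar n=\min(n,N+1-n)$ and $\psi(u)=\min(u^2,|u|)$, we obtain
$$S(x^\circ):=\sum_n\bar n\,\psi(x_n^\circ-\zeta_n)\le CN^2\|q_j-\pi_j\|_E^2. \tag{3.7}$$

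**Step 2: Counting the affordable messages.** Put $\Lambda=1+\lfloor S(x^\circ)\rfloor$. By Lemma A.3 there is a vector $\tilde x$ with $|x^\circ-\tilde x|^2\le C\Lambda^{1/3}$. It belongs to a set that depends only on $(\Lambda,N)$ and has at most $\exp(C\Lambda^{1/3})$ elements.

Round $U$ to a point $\tilde U$ of a grid with mesh $N^{-1/2}$. Let $\tilde m$ be the value of $m_j$ at $(\tilde U,G)$, so that $N|m_j-\tilde m|^2\le C$. Put $A=(\tilde U,\Lambda,\tilde x)$. Since $H(\Lambda)\le C+2\mathbb E'\log\Lambda$,
$$H(A)\le\tfrac12\log N+C\,\mathbb E'\Lambda^{1/3}.$$

Let $Z$ list the forecast members in the order of their sorted parents. Then $\mathbb M_x$ is Gaussian with mean $a(m_j\mathbf 1+x^\circ)$ and covariance a fixed multiple of the identity. Let $\mathbb Q_{A,G}$ have the same covariance and mean $a(\tilde m\mathbf 1+\tilde x)$. Their relative entropy is at most $C\Lambda^{1/3}$.

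By (3.6), (3.7) and Jensen's inequality,
$$I'(U;Z\mid G)\le\tfrac12\log N+C+C(N^2r_j)^{1/3}.$$
Lemma 3, applied with $\hat q=q_{j+1}$, completes the proof. ∎

The next proof uses Theorem 1.2(2) of Han and Niles-Weed (2024), in the following form. Let $p_1,\dots,p_N$ belong to a family $\mathcal F$ of probability densities. Suppose that $\int\sup_{p\in\mathcal F}p\le D$ and that $\int\sqrt{pp'}\ge\varepsilon$ for all $p,p'\in\mathcal F$. Let $\mathbb M$ be the law of independent draws from $p_1,\dots,p_N$, listed in uniformly random order, and put $\bar p=N^{-1}\sum_np_n$. Then
$$\mathrm{KL}(\mathbb M\|\bar p^{\otimes N})\le\log\big(1+\chi^2(\mathbb M\|\bar p^{\otimes N})\big)\le D\log(e/\varepsilon^2). \tag{3.8}$$
Their statement has the $\chi^2$-capacity of $\mathcal F$ in place of $D$. That capacity is at most $D$, because $\mathbb Ep^2/\mathbb Ep\le\sup_{\mathcal F}p$ pointwise for any random element $p$ of $\mathcal F$.

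**Proposition 5.** *The following hold for every analysis map and every $j\ge1$.*

1. *In the dissipative model, let $R\ge1$. Let $\hat q$ be any probability measure computed from $y_{j+1}$ and the pairs $(\hat x^{(n)}_{j+1},\hat y^{(n)}_{j+1})$ with $\hat x^{(n)}_{j+1}\in B_R$, taken as an unordered set. Then*
$$\mathbb E\|\hat q-\pi_{j+1}\|_E^2\ge N^{-1}\exp\{-CR^{d+2}-e^{CR^2}Nr_j\}.$$
2. *In the doubling-angle model, $r_{j+1}\ge cN^{-1}\exp(-CNr_j)$.*

**Proof.**

**Step 1: The censored forecast.** Replace every forecast member outside $B_R$ by a symbol $*$, and let $Z$ list the results in uniformly random order. Let $\mathsf K$ be the corresponding one-member kernel. We take densities with respect to Lebesgue measure on $B_R$ plus a unit atom at $*$.

These densities are uniformly bounded, and each gives mass at least $e^{-CR^2}$ to $*$. So (3.8) applies with $D\le CR^d$ and $\varepsilon\ge e^{-CR^2}$:
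$$\mathrm{KL}\big(\mathbb M_x\|(\mathsf Kq_j)^{\otimes N}\big)\le CR^{d+2}.$$
For $z\in B_R$, the derivatives of $\kappa(\cdot,z)$ up to order $d$ are bounded at $v$ by $Ce^{C|v|-c|z-\Psi(v)|^2}$. By (2.1), $\|\kappa(\cdot,z)\|_{H^d}\le e^{CR}$. Hence (2.3) yields
$$\sup_z|\mathsf Kq_j(z)-\mathsf K\pi_j(z)|\le e^{CR}\|q_j-\pi_j\|_E. \tag{3.9}$$
The case $z=*$ follows by integrating over $B_R$.

**Step 2: The information bound.** Round $U$ to a point $A$ of a grid with mesh $\delta$. Let $\pi'$ be the value of $\pi_j$ at $(A,G)$, and take $\mathbb Q_{A,G}=(\mathsf K\pi')^{\otimes N}$. By Lemma 3, $\|\pi'-\pi_j\|_{\rm TV}\le C\delta$ and $\mathsf K\pi'\ge e^{-CR^2}$ pointwise.

Every marginal of $\mathbb M_x$ equals $\mathsf Kq_j$. Using this, then $\mathrm{KL}\le\chi^2$ and (3.9), we find
$$
\begin{aligned}
\mathrm{KL}(\mathbb M_x\|\mathbb Q_{A,G})&=\mathrm{KL}\big(\mathbb M_x\|(\mathsf Kq_j)^{\otimes N}\big)+N\,\mathrm{KL}(\mathsf Kq_j\|\mathsf K\pi')\\
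&\le CR^{d+2}+Ne^{C_2R^2}\big(\|q_j-\pi_j\|_E^2+\delta^2\big).
\end{aligned}
$$
Choose $\delta^2=N^{-1}e^{-C_2R^2}$. Then (3.6) gives
$$I'(U;Z\mid G)\le\tfrac12\log N+CR^{d+2}+e^{CR^2}Nr_j,$$
and Lemma 3 proves the first claim.

**Step 3: The circle.** Use no censoring. The wrapped Gaussian density $\kappa$ is bounded above and below. After multiplication by a fixed cutoff equal to one on $[0,1]$, the functions $\kappa(\cdot,z)$ are bounded in $H^1$. Steps 1 and 2 therefore hold with all factors involving $R$ replaced by constants. Take $\hat q=q_{j+1}$. ∎

### 3.3 Sharp Rates and the Necessity of Outliers

**Theorem 6.** *The following hold uniformly over $J\ge2$.*

1. *In the dissipative model, $\mathcal O_{J,N}\asymp N^{-1-1/d}$ and $1\le\mathcal R_{J,N}/\mathcal O_{J,N}\le1+C(\log N)^{-1/2}$.*
2. *In the Kalman model, $\mathcal R_{J,N}\asymp(\log N)^3/N^2$, whereas $\mathcal O_{J,N}\le C\sqrt{\log N}/N^2$.*
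3. *In the doubling-angle model, $\mathcal R_{J,N}\asymp1/N$, whereas $\mathcal O_{J,N}\le1/(4N^2)$.*

**Proof.** Part 1 follows from Proposition 1 and Lemma A.1. The upper bounds in parts 2 and 3 follow from Proposition 2 and (3.5).

In the Kalman model, if $r_j\le c_0(\log N)^3/N^2$ with $c_0$ small, then Proposition 4 gives $r_{j+1}\ge cN^{-3/2}$. Thus $r_j+r_{j+1}\ge c_0(\log N)^3/N^2$ in all cases.

In the doubling-angle model, $r_j\le1/N$ implies $r_{j+1}\ge c/N$ by Proposition 5. Thus $r_j+r_{j+1}\ge c/N$ in all cases.

Sum these inequalities over $j=1,\dots,J-1$. ∎

**Theorem 7.** *In the dissipative model, fix $\varepsilon>0$ and put $R_N=(\log N)^{1/(d+3)}$. Consider any sequence of analysis maps and times $j=j(N)$ with $r_j\le N^{-1-\varepsilon}$. Then the expected fraction of forecast members outside $B_{R_N}$ at time $j+1$ tends to zero. Nevertheless, every $\hat q$ computed from $y_{j+1}$ and the members inside $B_{R_N}$, as in Proposition 5, satisfies*
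$$\mathbb E\|\hat q-\pi_{j+1}\|_E^2\ge N^{-1-o(1)}.$$

**Proof.** By (3.9), the expected fraction is at most $\mathbb P(|v_{j+1}|>R_N)+e^{CR_N}r_j^{1/2}$, which tends to zero. In Proposition 5 we have $R_N^{d+2}=o(\log N)$ and $e^{CR_N^2}Nr_j\to0$. ∎

If $\varepsilon<1/d$, Markov's inequality shows that the hypothesis holds at all but a vanishing fraction of times for every filter of optimal order. Such a filter owes its entire gain in exponent to the outlying members.

**Remark 8 (Myopic optimality).** In the Kalman model, suppose that a filter matches the support points at time $j$, up to a constant factor in excess score. Proposition 4 then gives $r_{j+1}\ge N^{-1-o(1)}$. The sequential objective therefore penalizes the ensemble that is best for the current score.

**Remark 9 (Smooth maps).** The upper bounds do not rely on discontinuity. For fixed $J$ and $N$, mollify the bounded ensemble update with a radial kernel, which preserves permutation equivariance. The smooth maps converge almost everywhere, and so do the joint densities of observations and forecasts. By Scheffé's lemma and boundedness of the outputs, the scores converge. Theorem 6 therefore also holds for the infimum over smooth equivariant maps.

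## 4 Conclusion and Future Work

We have determined how closely a recursive ensemble filter can approach the support points of the Bayesian filter. It matches their excess score asymptotically for dissipative systems in dimension at least two, loses a power of $\log N$ in the scalar Kalman model, and loses a factor of $N$ in the doubling-angle model. Our filters that beat the Monte Carlo rate do so by using outlying members to store information.

The results assume nondegenerate process noise and an initial ensemble independent of the truth. They are asymptotic in $N$ for a fixed model, and the constants may be large. They concern the infimum of the objective, and we do not claim that gradient descent finds these codes at ensemble sizes used in practice. It remains open how much of the gain is available to a network whose weights are shared across all ensemble sizes.

## Appendix A. Auxiliary Results

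### A.1 Support Points of the Filter

The arguments for the first lemma are the standard ones of stratification and bump functions, as in Colasanto et al. (2026).

**Lemma A.1.** *For $d\ge2$, every $\pi$ with finite third moment satisfies $e_N(\pi)\le CN^{-1-1/d}\pi(|\cdot|^3)^{1/3}$. In the dissipative model, $\mathbb E\,e_N(\pi_j)\asymp N^{-1-1/d}$ for all $j\ge1$.*

**Proof.** Theorem 1.7 of Quattrocchi (2024), with $p=1$ and moment order $3>d/(d-1)$, gives points $x_1,\dots,x_N$ with
$$W_1\Big(\pi,\frac1N\sum_n\delta_{x_n}\Big)\le CN^{-1/d}\pi(|\cdot|^3)^{1/3}.$$
An optimal coupling decomposes $\pi$ as $N^{-1}\sum_n\pi^n$, where $\pi^n$ is sent to $x_n$. For independent $X_n,X_n'\sim\pi^n$,
$$\mathbb E\Big\|\frac1N\sum_n\delta_{X_n}-\pi\Big\|_E^2=\frac1{2N^2}\sum_n\mathbb E|X_n-X_n'|\le\frac1{N^2}\sum_n\mathbb E|X_n-x_n|.$$
The right side is the Wasserstein distance above divided by $N$. This proves both upper bounds.

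With probability at least $1/2$, we have $\pi_{j-1}(B_C)\ge1/2$ and $|y_j|\le C$. On this event, $\pi_j$ has density at least $c$ on $[0,1]^d$. Divide that cube into between $2N$ and $CN$ equal subcubes. Any $N$-point measure $q$ misses at least half of them.

Let $g$ be the sum of rescaled copies of a fixed smooth nonnegative bump, one in each empty subcube. Then $(\pi_j-q)(g)\ge c$, $\|g\|_{L^2}\le C$ and $\|g\|_{\dot H^d}\le CN$. Interpolation gives $\|g\|_{\dot H^{(d+1)/2}}\le CN^{(d+1)/(2d)}$, and (2.3) gives the lower bound. ∎

### A.2 A Finite Window of Observations

**Lemma A.2.** *In the dissipative model, (3.1) holds for all $j\ge1$ if $C_0$ is large enough.*

**Proof.** Let $Y$ consist of the last $\min(j,L)$ observations, and put $\pi'=\mathrm{Law}(v_j\mid Y)$.

**Step 1: Forgetting.** If $j\le L$, then $\pi'=\pi_j$. Otherwise, given $Y_j$, draw independent paths $X_{0:L}$ and $X'_{0:L}$ from the laws of $v_{j-L:j}$ given $Y_j$ and given $Y$, respectively. Unconditionally, each has the law of the stationary signal. Their conditional joint law is proportional to
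$$\pi_{j-L}(dx_0)\,\pi_0(dx_0')\prod_{i=1}^L\kappa_i\,\ell(y_{j-L+i},x_i)\,\ell(y_{j-L+i},x_i')\,dx_i\,dx_i',$$
where $\kappa_i=\kappa(x_{i-1},x_i)\kappa(x'_{i-1},x'_i)$. Put $s_i=\min\{\kappa_i,\kappa(x_{i-1},x_i')\kappa(x'_{i-1},x_i)\}$ and expand
$$\prod_i\kappa_i=\prod_i(\kappa_i-s_i)+\sum_i\Big(\prod_{l<i}(\kappa_l-s_l)\Big)s_i\prod_{l>i}\kappa_l .$$
The $i$th summand is invariant under exchanging $x_{i:L}$ with $x'_{i:L}$. It therefore contributes equally to the laws of $X_L$ and $X_L'$. Hence
$$\mathbb E\|\pi_j-\pi'\|_{\rm TV}\le2\,\mathbb E\prod_{i=1}^L(1-s_i/\kappa_i).$$

By (2.1), the signal satisfies $\sum_{i=0}^L|v_i|\le C(|v_0|+L+\sum_{i<L}|\xi_i|)$. By Chernoff's bound, this is at most $C_3L$ except with probability $Ce^{-L}$. When both paths satisfy that bound, each has at most $L/8$ points outside $B_{8C_3}$.

At least $L/2$ of the factors then involve only points of this ball, and for those factors $s_i/\kappa_i\ge c$. Thus $\mathbb E\|\pi_j-\pi'\|_{\rm TV}\le Ce^{-cL}\le CN^{-8}$ for large $C_0$.

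**Step 2: Rounding.** Form $Y^*$ by resampling each observation uniformly in its cube, replacing any overflow by a fixed point outside the cubes. Then $\mathrm{Law}(v_j\mid Y^*)=\mathrm{Law}(v_j\mid W_j)$.

Condition on the signal and apply the $L^1$ Poincaré inequality to the Gaussian observation density on each cube. Since the observations have moments of every order, an overflow has probability at most $CN^{-10}$. It follows that the laws of $(v_j,Y)$ and $(v_j,Y^*)$ differ by at most $CLN^{-10}$ in total variation.

The expected distance between the conditional laws is at most twice the distance between the joint laws. Truncating $v_j$ at radius $\log N$ adds at most $Ce^{-c\log^2N}$. Altogether, $\mathbb E\|\pi_j-\tilde\pi_j\|_{\rm TV}\le CN^{-8}$.

Now (2.2), the Cauchy–Schwarz inequality and $\mathbb E|v_j|^2\le C$ give (3.1). ∎

### A.3 Counting Accurate Ensembles on the Line

**Lemma A.3.** *Let $\Lambda\ge1$, and let $S$ be as in (3.7). There is a set of at most $\exp(C\Lambda^{1/3})$ vectors such that every nondecreasing $x\in\mathbb R^N$ with $S(x)\le\Lambda$ lies within squared Euclidean distance $C\Lambda^{1/3}$ of one of them.*

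**Proof.** Put $u_n=x_n-\zeta_n$ and $t=\Lambda^{1/3}$. For $s=1,2,4,\dots$, split the indices with $s\le\bar n<2s$ into two runs, according to whether $n\le(N+1)/2$. Each run has at most $s$ indices.

Since $\log(F/(1-F))$ has derivative at least $c$, we have $|\zeta_n-\zeta_{n'}|\le C$ whenever $n$ and $n'$ lie in one run or $|n-n'|\le\bar n/2$.

If $u_n>C+1$, monotonicity gives $u_{n'}\ge u_n-C$ for $n\le n'\le n+\bar n/2$. There are at least $\bar n/2$ such indices, each with weight at least $\bar n/2$ in $S$. Hence $(\bar n/2)^2(u_n-C)\le\Lambda$. Negative displacements are symmetric, so
$$|u_n|\le C(1+t^3/\bar n^2).$$
On each run, therefore, $x$ is nondecreasing with values in a fixed interval of length $V_s=C(1+t^3/s^2)$. Rounding to $K$ equally spaced levels produces at most $\binom{s+K}{K}$ sequences, with squared error at most $sV_s^2/K^2$. We distinguish three ranges.

- If $s\le t$, take $K=\lceil V_s\rceil$. The logarithm of the count is at most $s\log(e(1+K/s))\le Cs\log(et/s)$. The squared error is at most $s$.
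- If $t<s\le t^2$, take $K=\lceil t^{3/2}s^{-1/2}\rceil$. The logarithm of the count is at most $K\log(e(1+s/K))\le Ct(t/s)^{1/2}\log(es/t)$. The squared error is at most $C(s^2/t^3+t^3/s^2)$.
- If $s>t^2$, replace $x_n$ by $\zeta_n$. Here $|u_n|\le C$, so the total squared error over all these runs is at most $C\sum_{\bar n>t^2}\psi(u_n)\le C\Lambda/t^2=Ct$.

In the first two ranges, each bound sums over dyadic $s$ to at most $Ct$. ∎

## References

E. Bach, R. Baptista, J. Bröcker, B. Chen and A. Stuart (2026). Learning probabilistic filters with strictly proper scoring rules. arXiv:2606.26497.

F. Colasanto, M. Focardi, M. Fornasier and F. Mattesini (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.

P. Del Moral and A. Guionnet (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37.

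R. Douc, G. Fort, E. Moulines and P. Priouret (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Process. Appl.* 119.

M. Gerber and N. Chopin (2015). Sequential quasi Monte Carlo. *J. R. Stat. Soc. B* 77.

P. Grover, S. Y. Park and A. Sahai (2010). The finite-dimensional Witsenhausen counterexample. arXiv:1003.0514.

Y. Han and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341, version of September 2024.

F. J. N. Jorgensen, R. Baptista, F. Hoffmann and Y. Marzouk (2026). Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346.

M. Kleptsyna and A. Veretennikov (2008). On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields* 141.

Y. Li, W. Wang, K. Deng and J. S. Liu (2020). Stratification and optimal resampling for sequential Monte Carlo. arXiv:2004.01975.

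S. Mak and V. R. Joseph (2018). Support points. *Ann. Statist.* 46.

A. Makur (2020). Coding theorems for noisy permutation channels. arXiv:2007.07507.

F. Quattrocchi (2024). Asymptotics for optimal empirical quantization of measures. arXiv:2408.12924.

C. D. Roberts (2026). Ensemble-size-dependence of deep-learning post-processing methods that minimize an (un)fair score. arXiv:2602.15830.

G. J. Székely and M. L. Rizzo (2013). Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143.

J. Tang and Y. Polyanskiy (2023). Capacity of noisy permutation channels. *IEEE Trans. Inform. Theory* 69.

H. S. Witsenhausen (1968). A counterexample in stochastic optimum control. *SIAM J. Control* 6.
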